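# A Parallel Join Algorithm That Is Near-Optimal for Every Histogram of a Large Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a constant-round join algorithm in the massively parallel computation (MPC) model whose load adapts to the *histogram* of the input. The histogram lists the relation sizes and frequencies that exceed $m/p$, where $m$ is the input size and $p$ the number of machines. For any constant-size join of arity at most $r$ with $m\ge p^{r+1}$, the load is $\tilde O(\Lambda)$ with high probability, where $\Lambda$ is an explicit function of the histogram. When $m\ge p^c$, for a constant $c$ depending on the number of attributes, this is optimal for *every* histogram: any algorithm incurs load $\tilde\Omega(\Lambda)$ on some input that stays within that histogram. The value $\Lambda$ never exceeds the worst-case bounds $m/p^{1/\rho}$ for binary joins and $m/p^{1/\kappa}$ for general joins, and can be polynomially smaller.

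For binary joins with $m\ge p^3$ and maximum frequency $\Delta$, the load is $\tilde O(m/p^{1/\tau}+(m^\tau\Delta^{\rho-\tau}/p)^{1/\rho})$, where $\rho$ and $\tau$ are the fractional edge covering and packing numbers. This is optimal up to a polylogarithmic factor for $\sqrt m\le\Delta\le m$. The main tool is a fixed-point result that we call the *share equilibrium theorem*.

## 1 Introduction

The cost of a join on a cluster is governed by the amount of data the machines exchange, and this amount depends heavily on skew. Multi-round algorithms for general joins begin by measuring value frequencies, yet their guarantees are calibrated to the worst frequencies possible. This paper determines, for large inputs and up to a polylogarithmic factor, the best load that can be guaranteed for the frequencies actually present.

### 1.1 Problem Definition

**Joins.** Let $(\mathcal V,\mathcal E)$ be a hypergraph whose edges are non-empty and cover $\mathcal V$. Its vertices are called *attributes*. We treat $k=|\mathcal V|$ as a constant and write $r=\max_{e\in\mathcal E}|e|$. The projection of a tuple $t$ on a set $A$ of attributes is $t[A]$, and that of a relation $T$ is $T[A]$.

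A *query* has one relation $R_e$ over each $e\in\mathcal E$, and its *input size* is $m=\sum_e|R_e|$. Its result consists of the tuples $t$ over $\mathcal V$ with $t[e]\in R_e$ for all $e$. The query is *binary* if every edge has two attributes.

**Computation Model.** The input is spread evenly over $p\ge2$ machines, which alternate between free local computation and rounds of message exchange. A value occupies one word of $\Theta(\log m)$ bits, and the machines share random bits. Every result tuple must be reported by some machine, and nothing else may be reported.

The *load* is the maximum, over the machines, of the number of words initially stored or later received. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $m$. "With high probability" means with probability $1-m^{-c}$ for any desired constant $c$. Logarithms have base 2.

**Histograms.** For a tuple $y$ over a subset $A\subseteq e$, the *frequency* $\deg_e(y)$ is the number of $t\in R_e$ with $t[A]=y$. For $A=\emptyset$ it equals $|R_e|$. The *histogram* of a query consists of its input size $m$ and the numbers
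$$f_e(y)=\begin{cases}\deg_e(y)&\text{if }\deg_e(y)>m/p,\\0&\text{otherwise.}\end{cases}$$
Only $O(p)$ of these are non-zero. A query on the same hypergraph *conforms* to this histogram if its own frequencies satisfy $\deg_e(y)\le\max\{f_e(y),m/p\}$ for all $e$ and $y$. In particular, every query conforms to its own histogram. Our goal is to find, for each histogram, the smallest load that can be guaranteed on all conforming queries.

### 1.2 Previous Results

One-round algorithms build on the HyperCube method of Afrati and Ullman [3]. Beame, Koutris, and Suciu [6] analyzed the one-round load in terms of relation sizes and heavy-hitter frequencies, which are essentially the statistics above.

With multiple rounds, the worst-case load is $\Omega(m/p^{1/\rho})$, where $\rho$ is the fractional edge covering number [20]. Ketsman, Suciu, and Tao [19] achieve $\tilde O(m/p^{1/\rho})$ for binary joins when $m\ge p^3$. Hu [15] matched the lower bound for acyclic joins, and showed that it cannot be matched for certain cyclic ones. After further progress [1, 2, 21], Frisk, Fan, and Koutris [10] obtained load $\tilde O(m/p^{1/\kappa})$ for all joins. Their parameter $\kappa$ (Section 2) equals $\rho$ on binary joins.

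Less is known about multi-round guarantees that depend on the data. Hu and Yi [16] gave instance-optimal and output-sensitive algorithms for classes of acyclic joins. Joglekar and Ré [18] use frequencies for general joins, at a cost that includes the output size. It is observed in [10] that the algorithm there can be tuned to the instance, but no optimality is shown for the tuned version. We are not aware of a multi-round algorithm proved optimal for every histogram, even for binary joins.

### 1.3 Our Contributions

Fix $H\subseteq\mathcal V$. The *residue* of an edge $e$ is $e\setminus H$. The edge is *$H$-maximal* if its residue is non-empty and is not properly contained in another residue. For $W:\mathcal E\to[0,1]$, write $W(X)=\sum_{e\ni X}W(e)$ and $|W|=\sum_eW(e)$. The pair $(H,W)$ is *admissible* if

- $|W|\ge1$, and only $H$-maximal edges have positive weight;
- $W(X)\ge1$ for all $X\in H$, and $W(X)\le1$ for all $X\notin H$.

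With $\eta$ ranging over the tuples over $H$, define
$$M_e(\eta)=\min_{g\in\mathcal E:\ g\setminus H=e\setminus H}f_g(\eta[g\cap H]),\qquad \Sigma(H,W)=\sum_\eta\ \prod_{e:\,W(e)>0}M_e(\eta)^{W(e)},$$
$$\Lambda=\max\Big\{\frac mp,\ \sup_{(H,W)\text{ admissible}}\Big(\frac{\Sigma(H,W)}p\Big)^{1/|W|}\Big\}.\tag{1}$$
In a non-zero term of $\Sigma(H,W)$, every value of $\eta$ has frequency above $m/p$ in some relation. An attribute has at most $p$ such values, so there are at most $p^k$ non-zero terms.

We prove three results.

- If $m\ge p^{r+1}$, a single constant-round algorithm answers every conforming query with load $\tilde O(\Lambda)$, with high probability (Theorem 6.1). We always have $\Lambda\le m/p^{1/\kappa}$. For binary joins, the theorem implies the main theorem of [19] under the same assumption $m\ge p^3$.
- If $m\ge p^c$ for a constant $c=c(k)$, then for every histogram, every algorithm needs load $\tilde\Omega(\Lambda)$ on some conforming query (Theorem 7.5). The algorithm may be tailored to the histogram and may send arbitrary bits.
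- A binary join with $m\ge p^3$, in which every value has frequency at most $\Delta\le m$, can be answered with load
$$\tilde O\Big(\frac m{p^{1/\tau}}+\Big(\frac{m^\tau\Delta^{\rho-\tau}}p\Big)^{1/\rho}\Big),\tag{2}$$
where $\tau$ is the fractional edge packing number. For $\Delta\ge\sqrt m$, this is optimal up to a polylogarithmic factor in the whole range $m\ge p^3$ (Theorem 8.1).

***Example.*** Take a triangle $\mathtt{ABC}$ with two more edges $\mathtt{AD}$ and $\mathtt{AE}$, so that $\rho=3$ and $\tau=2$. Let $p$ be large and let all relations have size $N$. Suppose that $\mathtt A$ has $p^{1/4}$ values, each of frequency $N/p^{1/4}$ in every relation containing $\mathtt A$, and that no other value is frequent. For $H=\{\mathtt A\}$, the maximal edges are $\mathtt{BC}$, $\mathtt{AD}$, and $\mathtt{AE}$. Weight 1 on each gives $\Sigma(H,W)=N^3/p^{1/4}$, so $\Lambda\ge N/p^{5/12}$. By (2), this load is achievable, whereas [10, 19] guarantee $\tilde O(N/p^{1/3})$.

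**Overview of Our Techniques.** We replace each infrequent value by a wildcard. This compresses the input into a small table of *patterns* that every machine can hold. The patterns of the result are then covered greedily by *tasks*. A task fixes the values of some attributes, restricts others to a sample of the frequent values, and hashes the wildcard attributes.

The difficulty is to decide which attributes to fix and how finely to divide the rest. Fixing an attribute may allow one relation to be filtered by another, so the constraints on the shares change with the shares themselves. Frequent values on different attributes may also be correlated arbitrarily.

We describe the correlations by an entropy function and obtain the shares from Brouwer's theorem. The fixed point supplies both a task and edge weights of the kind used in (1). If the task were inefficient, those weights would contradict the definition of $\Lambda$.

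For the lower bound, we keep the frequent values on $H$. The other attributes are filled with flags of subspaces. These behave almost like independent attributes, while letting us prescribe the size of every maximal residue.

### 1.4 An Application: Subgraph Enumeration

The occurrences of a fixed pattern graph without isolated vertices can be listed by a binary join, with one copy of the edge relation per pattern edge. Frequencies are then vertex degrees. Hence (2) bounds the load of subgraph enumeration in graphs with $m\ge p^3$ edges and maximum degree $\Delta$. When $\rho>\tau$ and $\Delta\le m/p^{\Omega(1)}$, it improves on $\tilde O(m/p^{1/\rho})$ by a factor polynomial in $p$.

### 1.5 Remarks

Formula (1) is modeled on the one-round bound of [6, Theorem 1.2]. The differences are the restriction to maximal edges and the minimum in $M_e$, which together capture what additional rounds can save. For binary joins, $\Sigma(H,W)$ is a weighted relative of the sum in the isolated cartesian product theorem of [19]. Filtering a relation through a *guard* comes from the semi-join reductions of [19, 20] and from [10], whose term we use. Lower bounds from edge packings on pseudo-random instances go back to [6, 15]. Other borrowed tools are credited where they appear.

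## 2 Hypergraphs and Friedgut's Inequality

A function $W:\mathcal E\to[0,1]$ is a *fractional edge covering* if $W(X)\ge1$ for all $X$, and a *fractional edge packing* if $W(X)\le1$ for all $X$. The smallest total weight of a covering is $\rho$, and the largest total weight of a packing is $\tau$. By LP duality, $\rho$ is also the maximum of $\sum_Xy_X$ over the *vertex packings*, namely the vectors $y\ge0$ with $\sum_{X\in e}y_X\le1$ for all $e$. Binary hypergraphs satisfy $\rho+\tau=k$ and $\rho\ge\tau$ [22, Theorem 2.2.7].

The parameter $\kappa$ of [10] is the maximum, over all $H$, of the packing number of the hypergraph formed by the residues of the $H$-maximal edges.

**Lemma 2.1** (Friedgut [9]). *Suppose that $W(X)\ge1$ for all $X\in H$. For each edge $e$, let $b_e$ be a non-negative, finitely supported function on the tuples over $e\cap H$. With products taken over the edges of positive weight,*
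$$\sum_{\eta\text{ over }H}\ \prod_e b_e(\eta[e\cap H])^{W(e)}\le\prod_e\Big(\sum_yb_e(y)\Big)^{W(e)}.$$

For $H=\mathcal V$ and indicator functions, this is the AGM bound [5].

**Lemma 2.2.** *Every admissible pair has $|W|\le\kappa$, and $\Lambda\le m/p^{1/\kappa}$. For binary queries, both statements hold with $\rho$ in place of $\kappa$.*

*Proof.* Adding up the weights of edges with equal residues gives a packing of the maximal residues, so $|W|\le\kappa$.

In the binary case, call $X\notin H$ *isolated* if all its neighbors lie in $H$. An $H$-maximal edge either avoids $H$ or joins $H$ to an isolated vertex. Set $y_X=W(X)$ for isolated $X$, $y_X=W(X)/2$ for the other $X\notin H$, and $y_X=0$ on $H$. This is a vertex packing of total weight $|W|$, so $|W|\le\rho$.

Finally, $M_e(\eta)\le f_e(\eta[e\cap H])$, so Lemma 2.1 gives $\Sigma(H,W)\le m^{|W|}$. The bounds on $\Lambda$ follow. ∎

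## 3 Fundamental MPC Algorithms

**Sorting.** If every machine holds at most $n$ items and $n\ge p$, the items can be sorted in $O(1)$ rounds with load $O(n)$. The same bounds apply to counting the items that share each key, and to semi-joins [11, 17].

**Hashing.** We need the following simple case of the HyperCube analysis in [6].

**Lemma 3.1.** *Let $R$ be a relation, and let $A$ be a set of its attributes on which no value appears more than $m/p$ times, where $m\ge p$. Hash the values of each $X\in A$ independently and uniformly into $p_X\le p$ buckets. With high probability, every combination of buckets receives $O(|R|/\prod_{X\in A}p_X+(m/p)\log m)$ tuples.*

*Proof.* Hash one attribute at a time. Suppose that each current group has at most $n$ tuples and that $X$ is hashed next. The size of a new group is a sum of independent variables in $[0,m/p]$, with mean at most $n/p_X$. By the Chernoff bound, it is at most $6n/p_X+O((m/p)\log m)$ with high probability. A union bound over the $O(p^k)$ groups completes the proof. ∎

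## 4 A Taxonomy of the Join Result

In Sections 4–6, we fix a histogram $(m,f)$ with value $\Lambda$, and an input query that conforms to it. The symbols $R_e$ and $\deg_e$ refer to this input, whose size is $O(m)$.

**Patterns.** A value is *heavy* on attribute $X$ if it appears more than $m/p$ times on $X$ in some relation. Each attribute has $O(p)$ heavy values. The *pattern* of a tuple is obtained by replacing every non-heavy value with the symbol $*$.

Let $w_e(y)$ be the number of tuples in $R_e$ with pattern $y$. A pattern $\pi$ over $\mathcal V$ is *feasible* if $w_e(\pi[e])\ge1$ for all $e$. There are $O(p^k)$ feasible patterns, and the pattern of every result tuple is feasible.

**Uniform Sets.** A non-empty set $P$ of feasible patterns is *$\beta$-uniform* if

1. all its patterns have $*$ on the same set of attributes;
2. for each $e$, there is a number $w_e$ with $w_e\le w_e(\pi[e])<2w_e$ for all $\pi\in P$;
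3. for each $A\subseteq\mathcal V$, the numbers of extensions in $P$ of any two members of $P[A]$ differ by a factor of at most $\beta$.

The next lemma is a standard regularization, in the spirit of [4].

**Lemma 4.1.** *There is a $\beta=\tilde O(1)$ such that every non-empty set $P$ of feasible patterns has a $\beta$-uniform subset of size at least $|P|/\beta$.*

*Proof.* Classify each $\pi\in P$ by its set of starred attributes, by the numbers $w_e(\pi[e])$, and by the number of extensions of $\pi[A]$ in $P$ for each $A$. All numbers are rounded down to powers of two. There are at most $b=\tilde O(1)$ classes. Take a largest one, and let $D_A$ be its rounded extension count for $A$. It has at most $|P|/D_A$ projections on $A$.

While some projection on some $A$ has fewer than $D_A/(2^{k+1}b)$ extensions left in the class, delete those extensions. At most $|P|/(2b)$ patterns are deleted in total, so at least $|P|/(2b)$ remain. Every remaining extension count for $A$ lies in $[D_A/(2^{k+1}b),\,2D_A]$. Thus $\beta=2^{k+2}b$ suffices. ∎

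Let $\pi$ be uniformly distributed on a $\beta$-uniform set $P$, and let $h_0(A)$ be the Shannon entropy of $\pi[A]$. The number $2^{-h_0(A)}$ is a weighted geometric mean of the probabilities of the members of $P[A]$. Therefore
$$\beta^{-1}2^{-h_0(A)}\le\Pr[\pi[A]=y]\le\beta\,2^{-h_0(A)}\quad\text{for all }y\in P[A].\tag{3}$$
Consequently, for $A\subseteq A'$, the number of extensions in $P[A']$ of any $y\in P[A]$ lies between
$$\beta^{-2}\,2^{h_0(A')-h_0(A)}\quad\text{and}\quad\beta^2\,2^{h_0(A')-h_0(A)}.\tag{4}$$

## 5 A Join Computation Framework

### 5.1 Tasks and Plans

A *task* consists of

- a non-empty set $C$ of feasible patterns, all with $*$ on the same set $S$;
- a set $K\subseteq\mathcal V\setminus S$ on which all patterns of $C$ agree;
- an integer *share* $p_X\in[1,p]$ for each $X\in S$;
- for each edge $e\not\subseteq K$, an edge $g\supseteq e\setminus K$, called the *guard* of $e$.

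Let $R_g(C)$ be the set of tuples of $R_g$ whose pattern is in $C[g]$. The *size* of the task is $\prod_{X\in S}p_X$. Its *width* is the maximum of $|R_g(C)|/\prod_{X\in g\cap S}p_X$ over its guards $g$, or 0 if there are none.

A *plan* is a collection of tasks whose sets $C$ partition the feasible patterns. The rest of this section shows that some plan has total size $\tilde O(p)$ and maximum width $\tilde O(\Lambda)$.

### 5.2 The Share Equilibrium Theorem

Let $h$ be a *polymatroid* on $\mathcal V$, that is, a monotone submodular set function with $h(\emptyset)=0$. Let a real number $a_e$ be given for each edge. For any vector $s$ indexed by attributes, write $s(A)=\sum_{X\in A}s_X$. For $T\subseteq\mathcal V$ and an edge $g$, define
$$c_s(T)=h(T)+s(\mathcal V\setminus T),\qquad x_s(g,T)=a_g-h(g\cap T)-s(g\setminus T).$$

Intuitively, we fix the attributes in $T$ and divide every other attribute $X$ into $2^{s_X}$ parts. Then $2^{c_s(T)}$ machines are needed, and relation $g$ exceeds the target load by a factor of $2^{x_s(g,T)}$.

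**Theorem 5.1** (The share equilibrium theorem). *There exist a vector $s\ge0$, two minimizers $H\subseteq K$ of $c_s$, and a function $W:\mathcal E\to[0,1]$ such that:*

1. *Every edge $e\not\subseteq K$ has an edge $g\supseteq e\setminus K$ with $x_s(g,K)\le0$.*
2. *$W(X)\ge1$ if $X\in H$ or $s_X>0$, and $W(X)\le1$ if $X\notin H$.*
3. *If $W(e)>0$, then $e$ is $H$-maximal, and $x_s(g,H)\ge0$ for every edge $g$ with $g\setminus H=e\setminus H$.*

*Proof.* We find a fixed point of a smoothed problem and then pass to a limit. Define the continuous functions
$$\mathrm{gap}_s(T)=c_s(T)-\min_{T'}c_s(T'),\qquad d_X(s)=\min_{T\ni X}\mathrm{gap}_s(T).$$
Since $c_s$ is submodular, its minimizers are closed under union. Hence $K(s)=\{X:d_X(s)=0\}$ is the largest minimizer. Put $B=h(\mathcal V)+1$. If $s_X=B$, adding $X$ to any set that lacks it lowers $c_s$, so $X\in K(s)$.

**The fixed point.** Introduce a dummy edge $\emptyset$ with $x_s(\emptyset,T)=-1$ for all $T$. Fix $\epsilon>0$. For $s\in[0,B]^{\mathcal V}$, $W\in[0,2]^{\mathcal E}$, and $e\in\mathcal E$, let
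$$u_e=\min_{g\in\mathcal E\cup\{\emptyset\},\ T\subseteq\mathcal V}\Big\{x_s(g,T)+\frac{\mathrm{gap}_s(T)+d(e\setminus g)}\epsilon\Big\},\tag{5}$$
$$z_X=\min\big\{1,\ d_X+\max\{0,1-W(X)\}\big\},\qquad v_e=u_e+\epsilon\,z(e).$$
Consider the map that replaces each $s_X$ by $s_X+W(X)-1$ and each $W(e)$ by $W(e)+v_e$, truncated to $[0,B]$ and $[0,2]$ respectively. The map is continuous, so Brouwer's theorem gives a fixed point $(s,W)$. At this point:

- $s_X>0$ implies $W(X)\ge1$, and $W(X)>1$ implies $s_X=B$ and hence $X\in K(s)$;
- $W(e)>0$ implies $v_e\ge0$, and $v_e>0$ implies $W(e)=2$.

Let $H=\{X:z_X=0\}=\{X\in K(s):W(X)\ge1\}$. Property 2 follows from the first bullet. The vector $s$ vanishes on $K(s)\setminus H$ and $h$ is monotone, so $H$ is a minimizer of $c_s$.

If $e\subseteq H$, the choice $(g,T)=(\emptyset,H)$ in (5) gives $v_e\le-1$. Now $v_e>0$ would force $W(e)=2$ and thus $e\subseteq H$, which is a contradiction. Therefore $v_e\le0$ for every edge $e$.

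Consider an edge with $W(e)>0$. Then $v_e=0$, so $e\not\subseteq H$, and hence $W(e)\le1$. Let $g$ be any edge containing $e\setminus H$. Since $d$ vanishes on $H$, we have $d(e\setminus g')\le d(g\setminus g')$ for all $g'$, and so $u_e\le u_g$. If $g\setminus H$ properly contained $e\setminus H$, we would have $z(g)>z(e)$ and thus $v_g>0$. Hence $e$ is $H$-maximal. Moreover, the choice $(g,H)$ in (5) gives
$$0=v_e\le x_s(g,H)+\epsilon k.\tag{6}$$

**The limit.** Let $\epsilon\to0$ along a sequence on which $(s,W)$ converges, $H$ is constant, and for each $e$ the same pair $(g_e,T_e)$ attains the minimum in (5). From now on, $(s,W)$ denotes the limit, and $K=K(s)$.

By continuity, $H$ is still a minimizer, so $H\subseteq K$. A coordinate that is positive in the limit is eventually positive along the sequence. Thus Property 2 persists, and Property 3 follows from the maximality shown above and (6).

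It remains to prove Property 1. Fix $e\not\subseteq K$ and write $(g,T)=(g_e,T_e)$. Along the sequence, $u_e\le0$, the first term in (5) is bounded, and the second is non-negative. In the limit, therefore, $x_s(g,T)\le0$, $\mathrm{gap}_s(T)=0$, and $d(e\setminus g)=0$. So $T\subseteq K$ and $e\setminus K\subseteq g$; in particular, $g$ is not the dummy edge.

Let $D=(g\cap K)\setminus T$. The minimality of $c_s(T)$ and the submodularity of $h$ give
$$s(D)\le h(T\cup D)-h(T)\le h(g\cap K)-h(g\cap T).$$
This says that $x_s(g,K)\le x_s(g,T)$, which is at most 0. ∎

### 5.3 Constructing a Plan

**Lemma 5.2.** *For every non-empty set $P$ of feasible patterns, there is a task with $C\subseteq P$, width $\tilde O(\Lambda)$, and size $\tilde O(p\,|C|/|P|)$.*

*Proof.* By Lemma 4.1, we may assume that $P$ is $\beta$-uniform. Let $S$ be its set of starred attributes, and let $w_e$ and $h_0$ be as in Section 4. Set
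$$L=2\beta^2\Lambda,\qquad a_e=\log(w_e/L)+h_0(e),\qquad h(A)=h_0(A)+b\,|A\cap S|,$$
where $b$ is any number larger than $\log p$ and than every $a_e$. The function $h$ is a polymatroid. Take $s,H,K,W$ from Theorem 5.1.

**Step 1: bounding $c_s(H)$.** First, $H\cap S=\emptyset$. Indeed, an attribute of $H\cap S$ would lie in an edge $e$ of positive weight. Then $x_s(e,H)\le a_e-b<0$, contrary to Property 3.

We claim that $c_s(H)\le\log p$. Suppose otherwise. Then $H\ne\emptyset$ or $s\ne0$, so $|W|\ge1$ by Property 2, and $(H,W)$ is admissible.

Take $\eta\in P[H]$, an edge $e$ of positive weight, and an edge $g$ with the same residue. Each pattern of $P[g]$ that extends $\eta[g\cap H]$ accounts for at least $w_g$ tuples of $R_g$. By (4) and Property 3,
$$\deg_g(\eta[g\cap H])\ge\beta^{-2}w_g\,2^{h_0(g)-h(g\cap H)}=2\Lambda\cdot2^{x_s(g,H)+s(e\setminus H)}\ge2\Lambda\cdot2^{s(e\setminus H)}.$$
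This exceeds $m/p$. Since the input conforms to the histogram, the same lower bound holds for $f_g(\eta[g\cap H])$, and hence for $M_e(\eta)$.

We have $|P[H]|\ge2^{h(H)}$, and Property 2 gives $\sum_eW(e)\,s(e\setminus H)=s(\mathcal V\setminus H)$. Therefore
$$\Sigma(H,W)\ge(2\Lambda)^{|W|}\,2^{c_s(H)}>p\,\Lambda^{|W|},$$
which contradicts (1). This proves the claim.

Since $K$ is also a minimizer, $c_s(K)\le\log p$. As $b>\log p$, it follows that $K\cap S=\emptyset$.

**Step 2: choosing the patterns.** Let $U=\mathcal V\setminus(K\cup S)$. Fix any member of $P[K]$, and let $P_0$ be the set of its extensions in $P$. By (3), $|P_0|\ge|P|\,2^{-h(K)}/\beta$.

For each $X\in U$, keep every heavy value of $X$ independently with probability $2^{-s_X}$. Let $C$ consist of the patterns of $P_0$ whose values on $U$ are all kept. Then $\mu:=\mathbb E|C|=|P_0|\,2^{-s(U)}$.

For $D\subseteq U$, the minimality of $c_s(K)$ gives $h_0(K\cup D)-h_0(K)\ge s(D)$. By (3), at most a $\beta^22^{-s(D)}$ fraction of $P_0$ agrees with any given pattern on $D$. Two patterns that agree on exactly the subset $D$ of $U$ both survive with probability $2^{s(D)-2s(U)}$. Summing over $D$ yields $\mathbb E|C|^2\le2^k\beta^2\mu^2$. By the Paley–Zygmund inequality, $|C|\ge\mu/2$ with probability at least $1/(2^{k+2}\beta^2)$.

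For each edge $g$, (4) gives $\mathbb E|C[g]|\le\beta^2\,2^{h_0(g)-h(g\cap K)-s(g\cap U)}$. By Markov's inequality and a union bound, some outcome satisfies both $|C|\ge\mu/2$ and, for all $g$,
$$|R_g(C)|\le2w_g\,|C[g]|=O(\beta^4)\cdot L\cdot2^{x_s(g,K)+s(g\cap S)}.\tag{7}$$

**Step 3: completing the task.** Take this $C$, the set $K$, the guards of Property 1, and the shares $p_X=\lceil2^{s_X}\rceil$ for $X\in S$. The shares are at most $p$ because $s(S)\le c_s(K)\le\log p$. By (7), the width is $O(\beta^4L)=\tilde O(\Lambda)$. Finally,
$$\frac{|C|}{|P|}\ge\frac{2^{-h(K)-s(U)}}{2\beta}=\frac{2^{s(S)-c_s(K)}}{2\beta}\ge\frac{2^{s(S)}}{2\beta p},$$
while the size of the task is at most $2^k\,2^{s(S)}$. ∎

**Lemma 5.3.** *There is a plan with total size $\tilde O(p)$ and maximum width $\tilde O(\Lambda)$.*

*Proof.* Let $P_1$ be the set of all feasible patterns. While $P_i\ne\emptyset$, apply Lemma 5.2 to $P_i$, obtain a task with pattern set $C_i$, and put $P_{i+1}=P_i\setminus C_i$. The total size is $\tilde O(p)$ because $\sum_i|C_i|/|P_i|\le\sum_{j\le|P_1|}1/j=O(\log p)$. ∎

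## 6 An MPC Join Algorithm

Assume $m\ge p^{r+1}$. The algorithm has three steps.

**Step 1.** Find the heavy values by counting, and broadcast them. Then compute and broadcast all the non-zero numbers $w_e(y)$. There are $O(p^r)$ of them, so the load is $O(m/p+p^r)=O(m/p)$.

Every machine can now enumerate the finitely many plans. All machines pick the same plan minimizing $\lceil n/p\rceil(\ell+m/p)$, where $n$ is the total size and $\ell$ the maximum width. By Lemma 5.3, this minimum is $\tilde O(\Lambda)$.

**Step 2.** For each task, create a grid of *cells*, with one dimension of length $p_X$ for each $X\in S$. Assign at most $\lceil n/p\rceil$ cells in total to each machine. Hash each $X\in S$ into $p_X$ buckets. For every guard $g$, send each tuple of $R_g(C)$ to all the cells that agree with its hash values on $g\cap S$.

The hashed values are not heavy. By Lemma 3.1, with high probability every cell receives $\tilde O(\ell+m/p)$ tuples.

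**Step 3.** Each cell forms a set of *candidates* for every edge $e$. A candidate takes the task's fixed values on $e\cap K$. On $e\setminus K$, it takes the projection of a tuple received for the guard of $e$. If $e\subseteq K$, there is a single candidate.

A machine now holds $\tilde O(\Lambda)$ candidates. Tag each with its cell, semi-join the candidates for $e$ with $R_e$, and return the survivors to their cells. By Section 3, this takes $O(1)$ rounds and load $\tilde O(\Lambda)$. Each cell reports the join of its surviving candidates.

**Correctness.** Survivors are input tuples, so only result tuples are reported. Conversely, let $t$ be a result tuple. Its pattern belongs to some task. The cell of that task given by the hash values of $t[S]$ receives $t[g]$ for every guard $g$. Hence every $t[e]$ is a candidate there and survives, and $t$ is reported. We have proved:

**Theorem 6.1.** *Consider a histogram with $m\ge p^{r+1}$, and let $\Lambda$ be given by (1). Every conforming query can be answered in $O(1)$ rounds with load $\tilde O(\Lambda)$, with high probability. The algorithm uses no information about the histogram other than $m$.*

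In particular, taking $m$ to be the input size, the algorithm achieves the bound (1) for the input's own histogram.

## 7 A Matching Lower Bound

The lower bounds below allow arbitrary messages and any number of rounds polynomial in $m$. We say that an algorithm *handles* a query with load $\lambda\ge1$ if, with probability at least $2/3$, its output is correct and its load is at most $\lambda$.

### 7.1 What a Machine Can Report

We begin with an encoding argument of the kind used in [20].

**Lemma 7.1.** *Let $T$ be a non-empty relation over $\mathcal V$, and let $p\le m$. Suppose that an algorithm handles with load $\lambda$ every query that has $R_e\subseteq T[e]$ for all $e$. Then some $Z\subseteq T$ satisfies $|Z|\ge|T|/(2p)$ and $|Z[e]|=O(\lambda\log m)$ for all $e$.*

*Proof.* Put each tuple of each $T[e]$ into $R_e$ independently with probability $\alpha=1-1/(8|\mathcal E|)$. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this random query. In expectation, at most $1/8$ of $T$ is missing from the result. So with probability at least $3/4$, the result contains at least half of $T$.

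The *view* of a machine consists of its initial words and the words it receives, together with their senders and rounds. Successful runs produce $m^{O(\lambda)}$ possible views. A machine and a view determine the set $Z$ of tuples of $T$ that are reported.

A successful run can produce this view only if $Z[e]\subseteq R_e$ for all $e$. If some $|Z[e]|$ exceeds $B$, that event has probability at most $\alpha^B$. For a suitable $B=O(\lambda\log m)$, these probabilities sum to at most $1/4$ over all machines and views.

Since $2/3>1/4+1/4$, there is a successful run in which at least half of $T$ is reported and every machine has $|Z[e]|\le B$ for all $e$. Take the machine that reports the most tuples of $T$. ∎

### 7.2 Almost Independent Attributes

Let $G$ be a relation over a set $S$ of at most $k$ attributes, and let $t$ be uniformly distributed on $G$. Call $G$ *regular* if $t[A]$ is uniform on $G[A]$ for every $A\subseteq S$.

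Call $G$ *$\epsilon$-mixing* if the following holds for every $X\in S$ and $A\subseteq S\setminus\{X\}$, conditioned on any value of $t[A]$: all real functions $\phi$ of $t(X)$ and $\psi$ of $t[S\setminus\{X\}]$ satisfy
$$|\mathrm{Cov}(\phi,\psi)|\le\epsilon\sqrt{\mathrm{Var}\,\phi\cdot\mathrm{Var}\,\psi}.$$
This is a variant of the $\epsilon$-product condition of [13]. Such relations obey an approximate form of Finner's inequality [8].

**Lemma 7.2.** *Let $G$ be regular and $\epsilon$-mixing, where $\epsilon>0$ and $S\subseteq\mathcal V$. Suppose that $W(X)\le1$ for all $X\in S$. Then every $Z\subseteq G$ with $|Z|\ge\epsilon|G|$ satisfies*
$$\frac{|Z|}{|G|}\le2^k\prod_e\Big(\frac{|Z[e\cap S]|}{|G[e\cap S]|}\Big)^{W(e)}.$$

*Proof.* Write $\mathbb E_G$ and $\mathbb E_Z$ for averages over $G$ and $Z$. Let $F=(|G|/|Z|)\mathbf 1_Z$, so that $F\le1/\epsilon$. Put $F_A=\mathbb E_G[F\mid t[A]]$ and $\delta(A)=\mathbb E_Z\log F_A$.

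The number $\delta(A)$ is the relative entropy between the marginals on $A$ of the uniform distributions on $Z$ and $G$. Thus $\delta$ is monotone, $\delta(\emptyset)=0$, and $\delta(S)=\log(|G|/|Z|)$. By regularity, $\delta(A)\ge\log(|G[A]|/|Z[A]|)$.

Let $A\subseteq B\subseteq S\setminus\{X\}$, and abbreviate $A\cup\{X\}$ as $AX$. Jensen's inequality gives
$$\delta(AX)-\delta(A)-\delta(BX)+\delta(B)\le\log\mathbb E_Z\frac{F_{AX}F_B}{F_AF_{BX}}\le\log\mathbb E_G\frac{F_{AX}F_B}{F_A},$$
where terms with $F_A=0$ count as 0. Given $t[A]$, both $F_{AX}$ and $F_B$ have mean $F_A$ and second moment at most $F_A/\epsilon$. By mixing, their covariance is at most $F_A$. The last expectation is therefore at most $\mathbb E_G[F_A+1]=2$, and
$$\delta(AX)-\delta(A)\le\delta(BX)-\delta(B)+1.\tag{8}$$

Order the attributes of $S$. Let $\delta_X\ge0$ be the increase in $\delta$ when $X$ is added to the set of all its predecessors. By (8), $\delta(e\cap S)\le\sum_{X\in e\cap S}(\delta_X+1)$. Hence $\sum_eW(e)\,\delta(e\cap S)\le\delta(S)+k$, and the lemma follows by exponentiating. ∎

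**Flags.** Fix an integer $d>k$ and a prime power $q$. The *flag relation* on $j\le k$ attributes consists of all chains $U_{d+1}\subset\dots\subset U_{d+j}$ of subspaces of $\mathbb F_q^{2d}$ with $\dim U_i=i$. Each attribute holds one of the subspaces. This object is studied in [14] as the projected flags complex.

**Lemma 7.3.** *The flag relation is regular and $\sqrt{2/q}$-mixing. Its projection on a non-empty set of attributes has size $\Theta(q^\sigma)$, where $\sigma$ does not depend on $q$ and $|\sigma-d^2|\le dk$.*

*Proof.* Regularity holds because the general linear group acts transitively on the chains with given dimensions.

Suppose that the dimensions of a chain cut $[0,2d]$ into intervals of lengths $n_0,n_1,\dots$. The number of such chains is a Gaussian multinomial coefficient of order $q^\sigma$, where $\sigma=2d^2-\frac12\sum_in_i^2$. In our case $n_0\in[d,d+k]$ and the last length is at least $d-k$. So $2d^2-2dk\le\sum_in_i^2\le2d^2+2k^2$, which gives the bound on $\sigma$.

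For mixing, extend the random chain to a uniformly random complete flag $U_0\subset\dots\subset U_{2d}$. Let $X$ hold $U_i$, and condition on $t[A]$. Let $U_a$ and $U_b$ be the nearest fixed subspaces below and above $U_i$, counting $U_0$ and $U_{2d}$ as fixed. Then $U_i/U_a$ is a uniform subspace of dimension $l=i-a$ in a space of dimension $n=b-a$.

Resample $U_i$ given all the other members of the complete flag, and call the outcome $U_i'$. With probability $1/(q+1)$ we have $U_i'=U_i$. Otherwise, $U_i'$ is a uniform neighbor of $U_i$ in the Grassmann graph $J_q(n,l)$. Writing $[x]=(q^x-1)/(q-1)$, the eigenvalues of this connected regular graph are
$$\theta_u=q^{u+1}[l-u][n-l-u]-[u],\qquad0\le u\le\min\{l,n-l\}$$
[7, Theorem 9.3.3]. Since $[x-u]\le[x]/q^u$, we have $\theta_u\le\theta_0/q$ for $u\ge1$. Thus every function $\phi$ of $U_i$ with mean zero satisfies
$$\mathbb E\big[\mathbb E[\phi\mid\text{the other members}]^2\big]=\mathbb E[\phi(U_i)\phi(U_i')]\le\frac2{q+1}\mathrm{Var}\,\phi.$$
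The Cauchy–Schwarz inequality now gives the covariance bound. ∎

Products of flag relations let us prescribe the sizes of incomparable projections.

**Lemma 7.4.** *There is a $\gamma\in(0,1)$, depending only on $k$, such that the following holds for all sufficiently large $m$. Let $\mathcal F$ be a non-empty family of non-empty, pairwise incomparable sets whose union $S$ has at most $k$ attributes. Let $n_A\in[m^{1-\gamma},m]$ for each $A\in\mathcal F$. Then some regular, $m^{-\gamma}$-mixing relation $G$ over $S$ satisfies*

1. *$|G[A]|\le n_A$ and $|G[A]|=\Omega(n_A)$ for all $A\in\mathcal F$;*
2. *$|G[A\cup\{X\}]|\ge m^\gamma|G[A]|$ for all $A\subseteq S$ and $X\in S\setminus A$.*

*Proof.* Our choice will satisfy $\gamma\le1/(k+2)$. If $\mathcal F=\{S\}$, a cartesian product with $\lfloor n_S^{1/|S|}\rfloor$ values per attribute suffices. So assume $j=|\mathcal F|\ge2$.

We build $G$ from independent components; the value of an attribute is the list of its values in the components that contain it. Each attribute gets a private component with $\lceil m^\gamma\rceil$ values, which ensures Property 2. Each $B\in\mathcal F$ contributes a flag relation on $S\setminus B$ with field size $q_B$.

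A set $A\in\mathcal F$ meets $S\setminus B$ exactly when $A\ne B$. By Lemma 7.3,
$$|G[A]|=\Theta\Big(m^{\gamma|A|}\prod_{B\in\mathcal F}q_B^{\,d^2C_{AB}}\Big),$$
where $C_{AA}=0$ and $|C_{AB}-1|\le k/d$ for $A\ne B$. For a constant $c_0\ge1$ to be chosen, consider the linear system
$$\sum_BC_{AB}\,z_B=\log_m(n_A/c_0)-\gamma|A|\qquad(A\in\mathcal F).\tag{9}$$
For large $m$, its right-hand sides are within $(k+2)\gamma$ of 1.

The system $\sum_{B\ne A}z_B=1$ is non-singular, with solution $z_B=1/(j-1)>2^{-k}$. Hence there is a $\xi\in(0,1)$, depending only on $k$, such that changing its coefficients and right-hand sides by at most $\xi$ leaves a solution with all $z_B\ge2^{-k}$. Fix $d>k/\xi$ and $\gamma=\min\{\xi/(k+2),\,2^{-k-2}/d^2\}$. Then (9) has such a solution.

Let $q_B$ be the largest power of two not exceeding $m^{z_B/d^2}$. We get $|G[A]|=\Theta(n_A/c_0)$, with hidden constants independent of $c_0$. A large enough $c_0$ gives Property 1.

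Each component is regular, so $G$ is regular. Since $q_B\ge m^{4\gamma}/2$, each component is $m^{-\gamma}$-mixing for large $m$. The components remain independent after conditioning on $t[A]$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations [24]. Hence $G$ is $m^{-\gamma}$-mixing. ∎

### 7.3 The Hard Queries

**Theorem 7.5.** *There is a constant $c$, depending only on $k$, with the following property. Consider any histogram with $m\ge p^c$. If an algorithm handles every conforming query with load $\lambda$, then $\lambda=\tilde\Omega(\Lambda)$.*

*Proof.* Choose $c$ so that Lemma 7.4 applies and $m^\gamma\ge4p^{k+1}$. The query that defines the histogram shows that $\lambda\ge m/p$. It remains to prove $\lambda=\tilde\Omega((\Sigma(H,W)/p)^{1/|W|})$ for each admissible pair with $\Sigma(H,W)>0$. Below, products range over the edges of positive weight.

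**Construction.** Group the non-zero terms of $\Sigma(H,W)$ by the numbers $\lfloor\log M_e(\eta)\rfloor$, for $W(e)>0$. Let $\Gamma$ be the set of tuples $\eta$ in the group with the largest sum, so that $|\Gamma|\le p^k$.

For each edge $e$ of positive weight, call its residue *critical* and set $n_{e\setminus H}=\min_{\eta\in\Gamma}M_e(\eta)$. This number lies in $(m/p,m]$ and depends only on the residue. Since there are $\tilde O(1)$ groups,
$$|\Gamma|\prod_en_{e\setminus H}^{W(e)}=\tilde\Omega(\Sigma(H,W)).\tag{10}$$

Let $\mathcal F$ be the family of residues of the $H$-maximal edges, and set $n_A=m^{1-\gamma}$ for its non-critical members. Take the relation $G$ over $\mathcal V\setminus H$ given by Lemma 7.4. Each of its attributes has at most $m$ values, so a value fits in a word. Put $T=\Gamma\times G$.

**Conformity.** We check the frequency of a tuple $y$ in $T[g]=\Gamma[g\cap H]\times G[g\setminus H]$.

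- Suppose that $g\setminus H$ is not critical. Then $|G[g\setminus H]|\le m^{1-\gamma}$, by the choice of $n_A$ if the residue is maximal and by Property 2 of Lemma 7.4 otherwise. So $|T[g]|\le p^km^{1-\gamma}\le m/p$.
- Suppose that $y$ involves an attribute $X\notin H$. By regularity, its frequency is at most $|\Gamma|\cdot|G[g\setminus H]|/|G[\{X\}]|\le p^km^{1-\gamma}\le m/p$.
- Otherwise, $g\setminus H$ is critical and $y$ is over a subset of $g\cap H$. Each extension $y'\in\Gamma[g\cap H]$ of $y$ contributes $|G[g\setminus H]|\le n_{g\setminus H}\le f_g(y')$ tuples. The numbers $f_g(y')$ count disjoint sets of tuples, all extending $y$, in the query that defines the histogram. Each exceeds $m/p$, so their sum is at most $f_g(y)$.

Thus every query with $R_e\subseteq T[e]$ for all $e$ conforms to the histogram.

**Counting.** Lemma 7.1 gives a set $Z\subseteq T$ with $|Z|\ge|T|/(2p)$ and $|Z[e]|\le B$ for all $e$, where $B=O(\lambda\log m)$. Let $Z_\eta\subseteq G$ be the fiber of $Z$ over $\eta\in\Gamma$. Let $b_e(y)$ be the number of tuples of $Z[e]$ that project to $y$ on $e\cap H$.

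The fibers with $|Z_\eta|<|G|/(4p)$ contain at most $|T|/(4p)$ tuples in total. Lemma 7.2 applies to all the other fibers, because $m^{-\gamma}\le1/(4p)$. Using it and then Lemma 2.1, we obtain
$$\frac{|\Gamma|}{4p}\le2^k\sum_{\eta\in\Gamma}\prod_e\Big(\frac{b_e(\eta[e\cap H])}{|G[e\setminus H]|}\Big)^{W(e)}=O\Big(\frac{B^{|W|}}{\prod_en_{e\setminus H}^{W(e)}}\Big).$$
By (10), $B^{|W|}=\tilde\Omega(\Sigma(H,W)/p)$. Since $|W|\ge1$, the theorem follows. ∎

## 8 Binary Joins with Bounded Frequencies

**Theorem 8.1.** *Fix a binary hypergraph. Let $m\ge p^3$ and $1\le\Delta\le m$, and put*
$$L=\max\big\{m/p^{1/\tau},\ (m^\tau\Delta^{\rho-\tau}/p)^{1/\rho}\big\}.$$
*Call a query $\Delta$-bounded if no value appears more than $\Delta$ times on an attribute of a relation.*

1. *Every $\Delta$-bounded query of input size $m$ can be answered in $O(1)$ rounds with load $\tilde O(L)$, with high probability.*
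2. *If $\Delta\ge\sqrt m$, an algorithm that handles all $\Delta$-bounded queries of input size at most $m$ with load $\lambda$ has $\lambda=\Omega(L/\log m)$.*

*Proof.* Note that $m/p\le L\le m$. For Part 1, by Theorem 6.1 it suffices to show that $\Sigma(H,W)\le pL^{|W|}$ for every admissible pair.

An edge of positive weight has at most one endpoint in $H$. For each $X\in H$, divide the weights of the edges at $X$ by $W(X)$, and call the resulting function $W'$. It is a fractional edge packing, so $|W'|\le\tau$. It also gives weight 1 to every vertex of $H$.

An edge that meets $H$ has $M_e(\eta)\le\Delta$. Lemma 2.1, applied to $W'$, therefore gives
$$\frac{\Sigma(H,W)}{L^{|W|}}\le\Big(\frac mL\Big)^{|W'|}\Big(\frac\Delta L\Big)^{|W|-|W'|}=\Big(\frac m\Delta\Big)^{|W'|}\Big(\frac\Delta L\Big)^{|W|}.$$
If $\Delta\le L$, the middle expression is at most $(m/L)^\tau\le p$. If $\Delta>L$, we use $|W|\le\rho$ from Lemma 2.2, and the last expression is at most $(m/\Delta)^\tau(\Delta/L)^\rho\le p$.

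For Part 2, we may assume $m\ge|\mathcal E|$. We apply Lemma 7.1 to two cartesian products $T$, and write $B=O(\lambda\log m)$ for its bound on $|Z[e]|$.

First, give each attribute $\lfloor\sqrt{m/|\mathcal E|}\rfloor$ values. The resulting queries are $\Delta$-bounded and have input size at most $m$. A cartesian product is regular and $\epsilon$-mixing for every $\epsilon$. Lemma 7.2, with a maximum packing, gives $1/(2p)=O((B/m)^\tau)$. Thus $B=\Omega(m/p^{1/\tau})$.

Second, take a vertex packing $y$ of total weight $\rho$, and let $D_X=(m/\Delta)^{1-y_X}\Delta^{y_X}$ (compare the extremal graphs of [23]). Since $\Delta\ge m/\Delta$, we have $1\le D_X\le\Delta$, and $D_XD_Y\le m$ on every edge $\{X,Y\}$. Give $X$ exactly $\max\{1,\lfloor D_X/|\mathcal E|\rfloor\}$ values. The resulting queries are again $\Delta$-bounded and have input size at most $m$.

As $k-\rho=\tau$, we have $|T|=\Theta(m^\tau\Delta^{\rho-\tau})$. The AGM bound gives $|T|/(2p)\le|Z|\le B^\rho$, so $B=\Omega((m^\tau\Delta^{\rho-\tau}/p)^{1/\rho})$. ∎

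***Example (cont.).*** With $\rho=3$, $\tau=2$, $m=5N$, and $\Delta=N/p^{1/4}$, the two terms of $L$ have orders $N/p^{1/2}$ and $N/p^{5/12}$. The pair $(H,W)$ from Section 1.3 therefore determines $\Lambda$ up to a constant factor.

## 9 Concluding Remarks

Theorems 6.1 and 7.5 show that, once $m$ exceeds a fixed power of $p$, formula (1) is the optimal constant-round load for every histogram of every join, up to a polylogarithmic factor. Two limitations remain.

- The exponent $c$ in Theorem 7.5 depends on the number of attributes, and we have not tried to make it small. We do not know whether (1) is tight for every histogram in the whole range $m\ge p^{r+1}$.
- Optimality for a histogram is weaker than optimality for an instance. A histogram does not distinguish among sizes and frequencies of at most $m/p$, and it says nothing about the size of the result. Inputs that are easy for those reasons may admit a smaller load.
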